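# Sharp Control Conditions for Strong Convergence in the Generalized Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

We determine how long a viscosity algorithm may ignore a constraint of a consistent split common fixed point problem in Hilbert spaces. The algorithm applies one relaxed nonexpansive operator per step, and every operator recurs within $G_n$ steps of each late step $n$. Suppose that $G_n$ is nondecreasing and unbounded, that the viscosity weights $\alpha_n$ tend to zero, and that $1/\alpha_n$ has bounded increments. Then strong convergence holds for all such problems and controls if and only if $\alpha_nG_n\to0$ for two operators, $\sup_n\alpha_nG_n^2<\infty$ for any larger finite number, and $\alpha_nG_n^2\to0$ for countably infinitely many. The proof also yields three firmly nonexpansive operators with a common fixed point and an unrestricted product that does not converge weakly.

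## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$ and a nonzero bounded linear operator $A:H_1\to H_2$. The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under $A$ lies in another such set. Censor and Segal [2] replaced the sets by fixed point sets and obtained the split common fixed point problem (SCFPP):

$$x^*\in\bigcap_{i=1}^{p}\operatorname{Fix}(U_i),\qquad Ax^*\in\bigcap_{j=1}^{r}\operatorname{Fix}(T_j).\tag{1.1}$$

Wang and Xu [3] solved it by using the operators cyclically.

The generalized problem (GSCFPP), in which $p=r=\infty$, was introduced in [4]. For nonexpansive operators it was reduced there to a common fixed point problem, and strong convergence was proved for

$$\begin{aligned}y_n&=x_n-\gamma(1-\lambda_n)A^*(I-T_{j_n})Ax_n,\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_{i_n}y_n,\end{aligned}\tag{1.2}$$

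where $f$ is a contraction and $i_n=j_n=n$. Two hypotheses are placed on each family. Condition (R) requires consecutive operators to approach each other uniformly on bounded sets. Condition (Z) requires weak cluster points of bounded approximate fixed point sequences to be common fixed points. Thus the late operators must carry all the constraints. For instance, a finite family padded with identities satisfies (Z) only if all its members are identities.

To treat arbitrary families with such an algorithm, one has to revisit the operators. The question is how often.

Let $\{R_i\}_{i\in\mathcal I}$ be nonexpansive operators with a nonempty common fixed point set $\Omega$. Here $\mathcal I=\{1,\dots,m\}$, or $\mathcal I=\mathbb N$ when $m=\infty$. We study the viscosity iteration [5, 6]

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\lambda_nx_n+(1-\lambda_n)R_{i_n}x_n\bigr).\tag{1.3}$$

Throughout the paper, $\{G_n\}$ is a nondecreasing unbounded sequence of positive integers, and for some $\Lambda>0$,

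$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\left|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\right|\le\Lambda.\tag{1.4}$$

This covers $\alpha_n=(n+1)^{-s}$ for $0<s\le1$. We call the control $\{i_n\}$ *$G$-admissible* if each $i\in\mathcal I$ belongs to $\{i_n,\dots,i_{n+G_n-1}\}$ for all $n\ge n(i)$.

We prove that (1.3) converges strongly to the point $x^*=P_\Omega f(x^*)$, for all data and all $G$-admissible controls, exactly when the following condition $(\mathrm C_m)$ holds. The parameters $\lambda_n$ are kept away from $0$ and $1$.

| Number of operators | Condition $(\mathrm C_m)$ | Case $\alpha_n=1/(n+1)$ |
|---|---|---|
| $m=2$ | $\alpha_nG_n\to0$ | $G_n=o(n)$ |
| $3\le m<\infty$ | $\sup_n\alpha_nG_n^2<\infty$ | $G_n=O(\sqrt n)$ |
| $m=\infty$ | $\alpha_nG_n^2\to0$ | $G_n=o(\sqrt n)$ |

In particular, the two-set SCFPP, the larger finite SCFPP and the GSCFPP obey three different laws. We also obtain sharp control conditions for (1.2) which replace (R) and (Z).

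Earlier strong convergence theorems of this type use cyclic controls, as in Bauschke [7], or controls with bounded gaps, as in Cegielski [8]. For countable families the customary assumption is Browder's [9], that each index has bounded gaps; see Barshad and Censor [10] for a recent use. Tseng [11] allowed growing gaps in products without a viscosity term. The Cauchy–Schwarz estimate behind our sufficiency proof for $m=\infty$ follows his idea. Algorithms with an additional hybrid projection can work with weaker controls; see, for example, [12].

The middle row of the table is the difficult one, in both directions. It is related to weak convergence of unrestricted products, which was proved by Amemiya and Ando [13] for finitely many orthogonal projections and by Dye and Reich [14] for projections onto three intersecting closed convex sets; see also [15]. Our construction shows that weak convergence fails for three firmly nonexpansive operators. It borrows the path of consecutive quarter circles from Hundal [16], and the idea of imitating many operators by long words in a few from Paszkiewicz's method [17]. The orbits in those two papers do converge weakly.

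## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and the metric projection onto a nonempty closed convex set $C$ by $P_C$. An operator is nonexpansive if it is $1$-Lipschitz. An operator $S$ is firmly nonexpansive if $2S-I$ is nonexpansive.

If $f$ is a contraction with coefficient $\rho\in[0,1)$, then $P_\Omega f$ has a unique fixed point $x^*$, and

$$\langle f(x^*)-x^*,c-x^*\rangle\le0\qquad(c\in\Omega).\tag{2.1}$$

Put $\tau=1/(2\Lambda)$. Condition (1.4) gives $\sum_n\alpha_n=\infty$ and

$$\tfrac23\alpha_n\le\alpha_k\le2\alpha_n\qquad(n\le k\le n+\tau/\alpha_n).\tag{2.2}$$

It also gives $\alpha_k/\alpha_n\to1$ whenever $\alpha_n|k-n|\to0$.

A *closed chain* of length $L$ for operators $\{S_i\}$ consists of $L$-periodic sequences of points $z_l$ and indices $j_l$. Its *defect* is $\sum_{l=0}^{L-1}\|S_{j_l}z_l-z_{l+1}\|$.

We shall use three known lemmas.

**Lemma 2.1** (see [18]). *Let $R$ be a nonexpansive operator on a Hilbert space. Then $\operatorname{Fix}(R)$ is closed and convex, and*

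$$\|x-Rx\|^2\le2\langle x-Rx,x-c\rangle\qquad(c\in\operatorname{Fix}(R)).\tag{2.3}$$

*If $x_n\rightharpoonup x$ and $x_n-Rx_n\to0$, then $x\in\operatorname{Fix}(R)$.*

**Lemma 2.2** (Minty; see [18]). *Let $\mathcal G\subset H\times H$ satisfy $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\mathcal G$. Then there is a firmly nonexpansive $S:H\to H$ with $S(x+y)=x$ for all $(x,y)\in\mathcal G$. Moreover, $\langle x-c,y\rangle\ge0$ for $(x,y)\in\mathcal G$ and $c\in\operatorname{Fix}(S)$.*

Here $S$ is the resolvent of a maximal monotone extension of $\mathcal G$.

**Lemma 2.3** (see [4, Lemma 3.1]). *Let $\{T_j\}$ be a finite or countable family of nonexpansive operators on $H_2$ with $A^{-1}(\bigcap_j\operatorname{Fix}(T_j))\ne\emptyset$. For $0<\gamma\le1/\|A\|^2$, the operators $V_j=I-\gamma A^*(I-T_j)A$ are nonexpansive, and $\bigcap_j\operatorname{Fix}(V_j)=A^{-1}(\bigcap_j\operatorname{Fix}(T_j))$.*

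## 3. Main Results

We begin with a lemma about the curves that will arise as weak limits of rescaled orbits.

**Lemma 3.1.** *Given $m\in\mathbb N$ and $M,E,\delta>0$, there is $N\in\mathbb N$ with the following property. Let $w:[0,N]\to H$ be absolutely continuous, with*

$$\|w\|\le M,\qquad w'=\sum_{i=1}^mh_i,\qquad\sum_{i=1}^m\int_0^N\|h_i\|^2\le EN.$$

*Let $Z_i\subset[0,N]$ be closed sets such that $h_i=0$ almost everywhere outside $Z_i$ and*

$$\langle h_i(t),w(s)\rangle\ge0\quad\text{for almost every }t\text{ and all }s\in Z_i.\tag{3.1}$$

*Then $\sum_{j=1}^N\operatorname{diam}w([j-1,j])\le\delta N$.*

*Proof.* By (3.1), $(\|w\|^2)'=2\sum_i\langle h_i,w\rangle\ge0$ almost everywhere.

For an interval $Q=[s,s+\eta]$, put

$$\Delta_Q=\|w(s+\eta)\|^2-\|w(s)\|^2,\qquad E_Q=\int_Q\Bigl(\sum_i\|h_i\|\Bigr)^2.$$

Only indices with $Z_i\cap Q\ne\emptyset$ contribute to $w'$ on $Q$. For these indices let $s_i=\min(Z_i\cap Q)$. Put $r_Q=\max_i(s_i-s)$, or $r_Q=0$ if there are none. For $t\in Q$, (3.1) gives

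$$\begin{aligned}\|w(t)-w(s)\|^2&=\|w(t)\|^2-\|w(s)\|^2-2\sum_i\int_s^t\langle h_i,w(s)\rangle\\&\le\Delta_Q+2\sum_i\int_s^t\langle h_i,w(s_i)-w(s)\rangle\\&\le\Delta_Q+2\sqrt{\eta r_Q}\,E_Q.\end{aligned}\tag{3.2}$$

We now choose a scale on which $r_Q/\eta$ is small on average. Fix an integer $b\ge2$. Divide $[0,N]$ into closed intervals of length $b^{-q}$, and let $Z_i^q$ be the union of those that meet $Z_i$. These sets decrease with $q$. Hence some $q\in\{0,\dots,b-1\}$ satisfies

$$\sum_i|Z_i^q\setminus Z_i^{q+1}|\le mN/b.$$

Use the division with $\eta=b^{-q}$. If $Q$ meets $Z_i$, then $s_i-s\le|Q\setminus Z_i^{q+1}|+\eta/b$. Therefore $\sum_Qr_Q\le2mN/b$.

We also have $\sum_Q\Delta_Q\le M^2$ and $\sum_QE_Q\le mEN$. Taking square roots in (3.2) and applying the Cauchy–Schwarz inequality, we obtain

$$\frac1N\sum_Q\operatorname{diam}w(Q)\le2M\sqrt{\frac{b^b}{N}}+3\Bigl(\frac{2m}{b}\Bigr)^{1/4}\sqrt{mE}.$$

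It suffices to choose first $b$ and then $N$ large. ∎

**Theorem 3.2.** *Let $2\le m\le\infty$, and let $\{R_i\}_{i\in\mathcal I}$ be nonexpansive operators on a real Hilbert space with $\Omega\ne\emptyset$. Let $f$ be a contraction. Assume that*

(i) *conditions (1.4) and $(\mathrm C_m)$ hold;*

(ii) *$\lambda_n\in[0,1]$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$;*

(iii) *$\{i_n\}$ is $G$-admissible.*

*Then, for every $x_1$, the sequence (1.3) converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* After a translation, $x^*=0$. Write $u=f(0)$ and $C_i=\operatorname{Fix}(R_i)$. By (2.1), $\langle u,c\rangle\le0$ on $\Omega$. The proof has five steps.

*Step 1. Basic estimates.* Let $M=\max\{1,\|x_1\|,\|u\|/(1-\rho)\}$. Induction gives $\|x_n\|\le M$ and $\|f(x_n)\|\le M$. Put

$$g_n=(1-\lambda_n)(x_n-R_{i_n}x_n),\qquad d_n=\|x_n\|^2-\|x_n-g_n\|^2.$$

By (2.3), $d_n\ge2\lambda_n\langle g_n,x_n\rangle\ge0$. Using (2.3) again, we find $K$ such that, for large $n$,

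$$\|x_n-R_{i_n}x_n\|^2\le Kd_n,\qquad\|g_n\|^2\le Kd_n,\qquad\langle g_n,c\rangle\le Kd_n\quad(c\in C_{i_n}).\tag{3.3}$$

Moreover,

$$\|x_{n+1}-x_n+g_n\|\le2M\alpha_n.\tag{3.4}$$

Set $a_n=\|x_n\|^2$ and $\kappa=1-\rho^2$. Since $a_{n+1}\le\|x_{n+1}-\alpha_nu\|^2+2\alpha_n\langle u,x_{n+1}\rangle$, convexity gives, for large $n$,

$$a_{n+1}\le a_n-\kappa\alpha_na_n-\tfrac12d_n+2\alpha_n\langle u,x_{n+1}\rangle.\tag{3.5}$$

In particular, $a_{n+1}\le a_n+2M^2\alpha_n$.

*Step 2. Reduction to windows with small loss.* Put $\ell_n=G_{n+\lfloor\tau/\alpha_n\rfloor}$. By (2.2), condition $(\mathrm C_m)$ holds with $\ell_n$ in place of $G_n$. In all three cases $\ell_n\to\infty$ and $\alpha_n\ell_n\to0$.

For fixed $N$, divide the window $W_n=\{n,\dots,n+N\ell_n-1\}$ into $N$ consecutive blocks of length $\ell_n$. Any given index occurs in every block when $n$ is large. Also $\alpha_k/\alpha_n\to1$ uniformly for $k\in W_n$.

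Put $A_n=\sum_{k\in W_n}\alpha_k$ and $D_n=\sum_{k\in W_n}d_k$. Then $A_n\to0$. Call $n$ *quiet* if

$$D_n\le8M^2N\alpha_n\ell_n.\tag{3.6}$$

We claim that for every $\varepsilon>0$ one can choose $N$ so that

$$\limsup_{n\to\infty,\ n\text{ quiet}}\ \frac1{N\ell_n}\sum_{k\in W_n}\langle u,x_k\rangle\le\varepsilon.\tag{3.7}$$

The claim is vacuous if only finitely many $n$ are quiet.

Assume (3.7) for the moment. Then

$$\sum_{k\in W_n}\bigl(2\alpha_k\langle u,x_{k+1}\rangle-\tfrac12d_k\bigr)\le(2\varepsilon+o(1))A_n,$$

because the left side is negative for large $n$ that are not quiet. Let $n'=n+N\ell_n$. For $k\in W_n$ we have $a_k\ge a_{n'}-2M^2A_n$. Summing (3.5) therefore yields, for large $n$,

$$(1+\kappa A_n)a_{n'}\le a_n+3\varepsilon A_n.$$

Iterate this over consecutive windows. Since $\sum\alpha_n=\infty$ and $a_k\le a_n+2M^2A_n$ within a window, we get $\limsup a_n\le3\varepsilon/\kappa$. This proves the theorem.

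It remains to establish (3.7). From now on $n$ runs through quiet integers along which its upper limit is attained. In particular, $D_n\to0$. By (3.3) and Lemma 2.1, every weak limit of points $x_k$ with $k\in W_n$ and $i_k=i$ lies in $C_i$.

*Step 3. The case $m=\infty$.* Take $N=1$. By (3.3), (3.4) and (3.6),

$$\sum_{k\in W_n}\|x_{k+1}-x_k\|\le\sqrt{K\ell_nD_n}+2MA_n\to0.$$

Each index eventually occurs in every window. Hence every weak cluster point of the window averages lies in $\Omega$, and (3.7) follows.

*Step 4. The case $m=2$.* Let $k\le k'$ belong to $W_n$. If $c$ is fixed by every operator used at steps $k,\dots,k'-1$, then

$$\langle x_{k'}-x_k,c\rangle\ge-KD_n-2M\|c\|A_n.\tag{3.8}$$

Call $k$ a switch if $k-1,k\in W_n$ and $i_k\ne i_{k-1}$. Consecutive differences tend to zero on the windows, so weak limits at switches lie in $\Omega$.

In block $j$ choose a switch $s_j$ and a time $t_j$ maximizing $\langle u,x_k\rangle$. For $j<N$, let $t'_j$ be the first switch after $t_j$; then $t'_j\le s_{j+1}$. Pass to a subsequence on which each $i_{t_j}$ is constant and

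$$x_{s_j}\rightharpoonup v_j\in\Omega,\qquad x_{t'_j}\rightharpoonup v'_j\in\Omega,\qquad x_{t_j}\rightharpoonup w_j.$$

The single operator used from $t_j$ to $t'_j-1$ fixes $w_j$. Thus (3.8), with $c=w_j$ and then $c=v'_j$, gives $\|w_j\|\le\|v'_j\|\le\|v_{j+1}\|$. With $c=v_{j-1}$ it gives

$$\|w_j-v_{j-1}\|^2\le\|w_j\|^2-\|v_{j-1}\|^2\le\|v_{j+1}\|^2-\|v_{j-1}\|^2\qquad(1<j<N).$$

The right sides sum to at most $2M^2$. Consequently,

$$\frac1N\sum_{j=1}^N\langle u,w_j\rangle\le\frac{M^2(2+\sqrt{2N})}{N},$$

which proves (3.7) for large $N$.

*Step 5. The case $3\le m<\infty$.* Associate with step $k\in W_n$ the interval $[(k-n)/\ell_n,(k+1-n)/\ell_n)$. On it define $h_i^n=-\ell_ng_k$ if $i_k=i$, and $h_i^n=0$ otherwise. Since $\alpha_n\ell_n^2$ is bounded,

$$\sum_i\int_0^N\|h_i^n\|^2\le K\ell_nD_n\le EN,$$

where $E$ does not depend on $N$. Along a subsequence, $h_i^n\rightharpoonup h_i$ in $L^2(0,N;H)$ and $x_n\rightharpoonup w(0)$. Define $w(t)=w(0)+\int_0^t\sum_ih_i$. By (3.4) and the $L^2$ bound,

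$$x_k\rightharpoonup w(t)\quad\text{whenever }k\in W_n\text{ and }(k-n)/\ell_n\to t.\tag{3.9}$$

In particular, $\|w\|\le M$.

Let $Z_i=\{t:w(t)\in C_i\}$. This closed set contains every cluster point of the rescaled times at which $i$ is used. Hence it meets each interval $[j-1,j]$, and $h_i=0$ almost everywhere outside it.

For $c\in C_i$, the negative part of $\langle h_i^n,c\rangle$ has integral at most $KD_n$. Therefore $\langle h_i,c\rangle\ge0$ almost everywhere. Applying this to a countable dense subset of $w(Z_i)$ gives (3.1). If $N$ is supplied by Lemma 3.1, we conclude that

$$\frac1N\int_0^N\max_i\operatorname{dist}(w(t),C_i)\,dt\le\delta.\tag{3.10}$$

Finally, there is $\Gamma>0$, independent of $N$, such that

$$\langle u,x\rangle\le\frac\varepsilon2+\Gamma\max_i\operatorname{dist}(x,C_i)\qquad(\|x\|\le M).$$

Otherwise weak compactness would give $c\in\Omega$ with $\langle u,c\rangle\ge\varepsilon/2$. Take $\delta=\varepsilon/(2\Gamma)$. Then (3.9), (3.10) and dominated convergence imply (3.7). ∎

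For the converse we take $\lambda_n=1/2$, $f\equiv u$ and $R_i=2S_i-I$, with $S_i$ firmly nonexpansive. Algorithm (1.3) becomes

$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_{i_n}x_n.\tag{3.11}$$

The next lemma turns closed chains of small defect into counterexamples.

**Lemma 3.3.** *Assume (1.4). Let $\{S_i\}_{i\in\mathcal I}$ be firmly nonexpansive with $0\in\Omega\subset u^\perp$, and let $r,c>0$. Suppose that there are integers $\nu_k\to\infty$ and closed chains of length $L_k$ and defect $E_k$ such that*

(a) *the $k$th chain uses every $i\in\mathcal I$ with $i\le k$;*

(b) *its points satisfy $\|z_l\|=r$, $\langle u,z_l\rangle\ge0$ and $\sum_{l=0}^{L_k-1}\langle u,z_l\rangle\ge cL_k$;*

(c) *$2^k\le L_k\le G_{\nu_k}/2$, $\ \alpha_{\nu_k}L_k\to0$ and $3rE_k\le c\,\alpha_{\nu_k}L_k$.*

*Then, for some $G$-admissible control, (3.11) does not converge strongly to $P_\Omega u=0$.*

*Proof.* Start with the control $i_n=\min\{m,1+v(n)\}$, where $2^{v(n)}$ is the largest power of $2$ dividing $n$. It uses $i$ in every $2^i$ consecutive steps.

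Let $Q_k$ be the largest integer with $(Q_k+1)L_k\le\tau/\alpha_{\nu_k}$. Then $\alpha_{\nu_k}Q_kL_k\to\tau$. Keep a subsequence of $k$ for which $Q_k\ge1$ and the intervals $[\nu_k,\nu_k+2\tau/\alpha_{\nu_k}]$ are disjoint. On the window of $Q_kL_k$ steps beginning at $\nu_k+L_k$, replace the control by $Q_k$ periods of the $k$th chain.

Fix $i$. For $k\ge i$, a gap between consecutive uses of $i$ which meets this window begins no earlier than $\nu_k$ and has length at most $2L_k\le G_{\nu_k}$. The other late gaps have length at most $2^i$. The control is therefore $G$-admissible.

Suppose that $x_n\to0$. Then $y_n=S_{i_n}x_n\to0$. On the $k$th window, index the points of the chain by $n$ and put $\epsilon_n=\|S_{i_n}z_n-z_{n+1}\|$. We have $\|y_n-z_{n+1}\|\le\|x_n-z_n\|+\epsilon_n$, and both norms equal $r+o(1)$. Thus

$$\begin{aligned}\|x_{n+1}-z_{n+1}\|^2&\le\|y_n-z_{n+1}\|^2+2\alpha_n\langle u-y_n,x_{n+1}-z_{n+1}\rangle\\&\le\|x_n-z_n\|^2+(2r+o(1))\epsilon_n-2\alpha_n\langle u,z_{n+1}\rangle+o(\alpha_n).\end{aligned}$$

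Sum over the window. The squared distances at both ends tend to $r^2$. By (2.2), (b) and (c), the limit as $k\to\infty$ gives $0\le\frac23c\tau-\frac43c\tau$, a contradiction. ∎

We now construct such chains with only three operators. It is essential that the constants $c_k,c_k'$ below do not depend on $\{t_k\}$.

**Lemma 3.4.** *There exist a separable Hilbert space $H$, a unit vector $u$, positive integers $c_k$ and constants $c'_k>0$ with the following property. For every nondecreasing sequence $\{t_k\}$ of positive integers there are firmly nonexpansive $S_1,S_2,S_3:H\to H$ with $0\in\Omega\subset u^\perp$, and closed chains of length $L_k=c_kt_k$ and defect at most $c'_k/L_k$. The $k$th chain uses each operator at least $t_k$ times and satisfies condition (b) of Lemma 3.3 with $r=5$ and $c=1/2$.*

*Proof.* We build closed polygons with edges of three colors, replace their edges by circular arcs, and let $S_i$ move along the arcs of color $i$. The space is an orthogonal sum $H=X_0\oplus X_1\oplus X_2$.

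*Step 1. A slowly expanding path.* Let $u=u_0,u_1,\dots$ be an orthonormal basis of $X_0$, and let $X_0^+$ be the cone of vectors with nonnegative coordinates.

For each $q\ge0$, divide the quarter circle from $u_q$ to $u_{q+1}$ into $2^{q+4}$ equal parts. Enumerate the division points consecutively as $\hat p_0=u_0,\hat p_1,\dots$. Part $s$ joins $\hat p_s$ to $\hat p_{s+1}$. Denote its angle by $\vartheta_s$ and the number of its quarter circle by $q(s)$.

Put $\mu_0=1$ and $\mu_{s+1}=\mu_s/\cos^3\vartheta_s$. Since $\sum_s\vartheta_s^2=\pi^2/32$ and $-\log\cos\vartheta_s\le0.6\,\vartheta_s^2$, we have $1\le\mu_s\le2$. Define

$$p_s=\mu_s\hat p_s,\qquad p'_s=(\cos\vartheta_s)p_{s+1},\qquad b_s=p'_s-p_s,\qquad b'_s=p_{s+1}-p'_s,$$

and $\Delta_s=\operatorname{conv}\{p_s,p'_s,p_{s+1}\}$. Note that $b'_s\in X_0^+$.

If $l\ge s$ and $\hat p_l$ lies on quarter circle $q(s)$, then

$$\langle b_s,\hat p_l\rangle=\mu_s\left(\frac{\cos((l-s-1)\vartheta_s)}{\cos^2\vartheta_s}-\cos((l-s)\vartheta_s)\right)>0.$$

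Hence there are $\varepsilon_s\in(0,1]$ such that $\langle b'_s,y\rangle\ge\varepsilon_s$ on $\Delta_s$ and, for $y\in\Delta_j$,

$$\langle b_s,y\rangle\ge\begin{cases}\varepsilon_s,&j\ge s,\ q(j)=q(s),\\0,&q(j)>q(s)\ \text{ or }\ q(j)\le q(s)-2,\\-4,&\text{in all cases}.\end{cases}\tag{3.12}$$

*Step 2. Auxiliary vectors that offset the negative case of (3.12).* We use the labels $s\ge0$ and $(k,l)$, where $k\ge1$ and $1\le l\le M_k$. Give them signs and sizes

$$\sigma_s=(-1)^{q(s)},\qquad\delta_s=\sqrt{\varepsilon_s/N_s},\qquad\sigma_{(k,l)}=1,\qquad\delta_{(k,l)}=4.$$

The positive integers $N_j$ are chosen successively so large that

$$\frac4{N_j}\le\frac{\varepsilon_s}{N_s}\quad(s<j),\qquad\sum_{s<j}\frac{16}{\varepsilon_jN_j\delta_s^2}\le2^{-j-5}.\tag{3.13}$$

Then a nondecreasing sequence of positive integers $M_k$ is chosen so that

$$\sum_{s:\,q(s)\in\{k-1,k\}}\frac4{M_k\delta_s^2}\le2^{-k-5}.\tag{3.14}$$

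Define an antisymmetric matrix $\Theta$ on the labels by

$$\begin{aligned}\Theta_{js}&=4\sigma_j/N_j&&\text{if }j>s\text{ and }q(j)-q(s)\le1,\\ \Theta_{(k,l),s}&=8/M_k&&\text{if }q(s)\in\{k-1,k\},\\ \Theta_{(k,l),(k,l')}&=8/M_k&&\text{if }l>l'.\end{aligned}\tag{3.15}$$

Entries not determined by these rules and antisymmetry are zero.

The normalized matrix $\hat\Theta=(\Theta_{aa'}/(\delta_a\delta_{a'}))$ has operator norm at most $1$. Indeed, the third rule contributes diagonal blocks of size $M_k$ with entries of modulus at most $1/(2M_k)$. The rest has Hilbert–Schmidt norm below $1/2$, by (3.13) and (3.14).

Thus $\begin{pmatrix}I&\hat\Theta^{T}\\\hat\Theta&I\end{pmatrix}$ is positive semidefinite and is a Gram matrix. We obtain two orthogonal systems $\{\xi_a\}$ and $\{\zeta_a\}$ in a separable space $X_1$, with

$$\|\xi_a\|=\|\zeta_a\|=\delta_a,\qquad\langle\zeta_a,\xi_{a'}\rangle=\Theta_{aa'}.$$

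*Step 3. The polygons.* A *triple* with label $a$, starting point $y\in X_0$ and increments $b,b'\in X_0$ is the following path. The numbers on the arrows are colors.

$$\begin{aligned}&y\xrightarrow{1}y+\xi_a\xrightarrow{2}y+b+\zeta_a\xrightarrow{3}y+b+b'&&\text{if }\sigma_a=1,\\&y\xrightarrow{3}y+\zeta_a\xrightarrow{2}y+b+\xi_a\xrightarrow{1}y+b+b'&&\text{if }\sigma_a=-1.\end{aligned}$$

Polygon $k$ starts at $u_0$. For each $s$ with $q(s)<k$, in increasing order, it follows $N_s$ triples with label $s$ and increments $b_s/N_s$, $b'_s/N_s$. These lead from $p_s$ to $p_{s+1}$, and the $X_0$-components of their vertices lie in $\Delta_s$.

The polygon has now reached a point $\mu u_k$ with $1\le\mu\le2$. It returns to $u_0$ through triples labeled $(k,1),\dots,(k,M_k)$. Each has $b=-\mu u_k/M_k$. The last has $b'=u_0$, and the others have $b'=0$.

Whenever two consecutive edges have the same color, necessarily $1$ or $3$, insert between them an edge with zero displacement and the other of these two colors. Then adjacent edges have different colors, and so do the two neighbors of each edge of color $2$.

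We regard all occurrences of edges and vertices, in all polygons, as distinct. Write $w_P$ for the position of a vertex $P$ and $d_e$ for the displacement of an edge $e$. The $X_0$-component of every $w_P$ lies in $X_0^+$ and has norm at most $2$. Hence $\|w_P\|^2\le20$.

*Step 4. Comparison of edges of the same color.* Say that the color $2$ edge labeled $(k,l)$ *dominates* every color $2$ edge labeled either $(k,l')$ with $l'<l$, or $s$ with $q(s)\in\{k-1,k\}$.

Let $e\ne e'$ have the same color, and let $P$ be an endpoint of $e'$. We claim that

$$\begin{aligned}\langle d_e,w_P\rangle&\ge4/M_k&&\text{if }e\text{ has label }(k,l)\text{ and dominates }e',\\ \langle d_e,w_P\rangle&\ge0&&\text{if neither edge dominates the other}.\end{aligned}\tag{3.16}$$

For colors $1$ and $3$, the $X_0$-component of $d_e$ lies in $X_0^+$, and only one of the two orthogonal systems is involved. A negative contribution is therefore possible only when both edges have the same label $s$ and $e$ ends its triple. In that case $\langle d_e,w_P\rangle\ge\varepsilon_s/N_s-\delta_s^2=0$.

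For color $2$, let $a,a'$ be the labels of $e,e'$, and let $y$ be the $X_0$-component of $w_P$. We have $d_e=b+\sigma_a(\zeta_a-\xi_a)$. If $a=a'$, this label is some $s$, and again $\langle d_e,w_P\rangle\ge\varepsilon_s/N_s-\delta_s^2=0$. If $a\ne a'$, antisymmetry gives, at both endpoints,

$$\langle d_e,w_P\rangle=\langle b,y\rangle+\sigma_a\Theta_{aa'}.$$

By (3.12), (3.13) and (3.15), we obtain the following bounds, in which $j>s$.

| Label of $e$ | Label of $e'$ | Relation | Lower bound |
|---|---|---|---|
| $j$ | $s$ | $q(j)-q(s)\le1$ | $-4/N_j+4/N_j=0$ |
| $s$ | $j$ | $q(j)=q(s)$ | $\varepsilon_s/N_s-4/N_j\ge0$ |
| $s$ | $j$ | $q(j)=q(s)+1$ | $4/N_j$ |
| $(k,l)$ | $a'$ | $e$ dominates $e'$ | $-4/M_k+8/M_k$ |

The third row uses the alternation of the signs. In all other cases without domination, both $\langle b,y\rangle$ and $\Theta_{aa'}$ vanish. This proves (3.16).

*Step 5. Circular arcs.* Let $X_2$ have an orthonormal basis with one vector $\phi_e$ for each edge and one vector $\psi_P$ for each vertex. Put $h_e=1$ for color $2$ and $h_e=0$ otherwise. Define

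$$z_P=w_P+\sum_{e\ni P}h_e\phi_e+\kappa_P\psi_P,$$

where $\kappa_P\ge2$ is chosen so that $\|z_P\|=5$.

For an edge $e$ from $P$ to $Q$, put $D_e=z_Q-z_P$. Then $D_e\perp\phi_e$ and $2\sqrt2\le\|D_e\|\le10$. With $\hat D_e=D_e/\|D_e\|$, define the skew operator

$$J_ex=\langle x,\phi_e\rangle\hat D_e-\langle x,\hat D_e\rangle\phi_e.$$

In the plane spanned by $\hat D_e,\phi_e$, the points $z_P,z_Q$ have coordinates $(\mp\|D_e\|/2,h_e)$. Their other components agree. Thus the arc

$$\Gamma_e=\{\exp(tJ_e)z_P:0\le t\le\theta_e\}$$

ends at $z_Q$ for some $\theta_e\in[\pi/2,\pi]$. Every $x\in\Gamma_e$ satisfies $\|x\|=5$ and $\langle x,\phi_e\rangle\ge h_e$. Its component $w(x)$ in $X_0\oplus X_1$ lies on the segment $[w_P,w_Q]$.

By the adjacency rules in Step 3, distinct arcs of the same color involve disjoint sets of basis vectors of $X_2$. For $x\in\Gamma_e$ and $x'\in\Gamma_{e'}$ on such arcs, it follows that

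$$\langle J_ex,x'\rangle=\frac{\langle x,\phi_e\rangle}{\|D_e\|}\langle d_e,w(x')\rangle.\tag{3.17}$$

*Step 6. The operators.* Put $B_k=125M_k$. Assign a positive integer $n_e$ to each edge of polygon $k$ as follows.

- The color $2$ edge labeled $(k,l)$ receives $t_kB_k^{M_k-l}$.
- Every other edge except the first receives $t_kB_k^{M_k}$.
- The first edge, which has color $1$, receives the sum of all the other numbers in the polygon.

Let $\omega_e=\theta_e/n_e$. An edge $e$ of polygon $k$ can dominate only edges $e'$ of polygons $k'\ge k$. In that case $n_{e'}\ge B_kn_e$, so $\omega_e\ge B_k\omega_{e'}/2$.

For $i=1,2,3$, set

$$\mathcal G_i=\{(0,0)\}\cup\{(x,-\omega_eJ_ex):e\text{ has color }i,\ x\in\Gamma_e\}.$$

We check the hypothesis of Lemma 2.2. By skewness, pairs involving $(0,0)$ give zero, and the other pairs give

$$\omega_e\langle J_ex,x'\rangle+\omega_{e'}\langle J_{e'}x',x\rangle.$$

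This is zero if $e=e'$. If $e\ne e'$ and neither dominates the other, it is nonnegative by (3.16) and (3.17). If $e$ has label $(k,l)$ and dominates $e'$, it is at least

$$\frac{2\omega_e}{5M_k}-25\,\omega_{e'}\ge0.$$

Lemma 2.2 now supplies firmly nonexpansive operators with $S_i0=0$ and $S_i(x-\omega_eJ_ex)=x$ on the arcs of color $i$.

*Step 7. The chains and the common fixed points.* Divide each $\Gamma_e$ into $n_e$ equal parts. If $z,z'$ are consecutive division points and $e$ has color $i$, then

$$\|S_iz-z'\|\le\|\exp(-\omega_eJ_e)z'-z'+\omega_eJ_ez'\|\le\tfrac52\omega_e^2.$$

Polygon $k$ thus yields a closed chain of length $\sum_en_e$ and defect at most $25\sum_e1/n_e$. Each $n_e$ is $t_k$ times a positive integer independent of $\{t_k\}$. This gives $c_k$ and $c'_k$.

We have $\langle u,z\rangle\ge0$ on all arcs and $\langle u,z\rangle=1$ on the first one. Since the first arc carries half of the steps, condition (b) holds.

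Finally, let $y\in\Omega$. Lemma 2.2 gives $\langle J_ex,y\rangle\ge0$ on every arc. So $\langle x,y\rangle$ is nondecreasing around each closed curve, and hence constant on it. As $k\to\infty$, the initial points of these curves converge weakly to $u$, while their points above $\mu u_k$ converge weakly to $0$. Therefore $\langle u,y\rangle=0$. ∎

**Theorem 3.5.** *Let $2\le m\le\infty$. Suppose that (1.4) holds and $(\mathrm C_m)$ fails. Then there are $m$ firmly nonexpansive operators on a separable Hilbert space with $\Omega\ne\emptyset$, points $u,x_1$ and a $G$-admissible control for which (3.11) does not converge strongly to $P_\Omega u$. For $m=\infty$, the operators can be orthogonal projections onto hyperplanes.*

*Proof.* *Case $m=2$.* Choose $0<\beta<\tau$ and a rapidly increasing sequence $\nu_k$ with $\alpha_{\nu_k}G_{\nu_k}\ge2\beta$. On $\mathbb R$ take $S_1=I$, $S_2=0$, $u=1$ and $x_1=0$.

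Alternate the indices, except for runs of $\lfloor\beta/\alpha_{\nu_k}\rfloor$ uses of index $1$ starting at $\nu_k+2$. This control is $G$-admissible. We have $x_n\in[0,1]$, and $1-x_{n+1}=(1-\alpha_n)(1-x_n)$ during a run. By (2.2), every late run ends with $x_n\ge1-e^{-\beta/2}$, whereas $\Omega=\{0\}$.

*Case $3\le m<\infty$.* Take $c_k,c'_k$ from Lemma 3.4. There are arbitrarily large $\nu_k$ with $\alpha_{\nu_k}G_{\nu_k}^2\ge480c'_k$. Let $t_k$ be the least integer such that

$$L_k=c_kt_k\ge\sqrt{30c'_k/\alpha_{\nu_k}}.$$

By choosing the $\nu_k$ successively large, we ensure that $t_k\ge\max\{t_{k-1},m\}$, that $\alpha_{\nu_k}L_k\le1/k$, and that

$$2^k\le L_k\le2\sqrt{30c'_k/\alpha_{\nu_k}}\le G_{\nu_k}/2.$$

Use the operators of Lemma 3.4. Put $S_i=S_1$ for $3<i\le m$, and distribute the steps of color $1$ in each chain among all the indices $1,4,\dots,m$. Since $15E_k\le15c'_k/L_k\le\frac12\alpha_{\nu_k}L_k$, Lemma 3.3 applies.

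*Case $m=\infty$.* Choose $\beta>0$ and $\nu_k\to\infty$ such that

$$\alpha_{\nu_k}G_{\nu_k}^2\ge144\beta,\qquad n_k:=\bigl\lceil\sqrt{\beta/\alpha_{\nu_k}}\,\bigr\rceil\ge2^k.$$

Let $u=u_0,u_1,\dots$ be an orthonormal basis, and put $\theta_k=\pi/(2n_k)$. For $0\le j\le n_k$, let $P_{k,j}$ be the projection onto the hyperplane orthogonal to $\cos(j\theta_k)u_0-\sin(j\theta_k)u_k$. Enumerate these projections as $S_1,S_2,\dots$. Then $0\in\Omega\subset u^\perp$.

Put $r=\beta/12$ and $v_j=r(\sin(j\theta_k)u_0+\cos(j\theta_k)u_k)$. The $k$th chain goes from $v_0$ to $v_{n_k}$ and back, using $P_{k,j}$ for each step that ends at $v_j$. At $v_0$, insert a stationary step for each index $i\le k$ not yet used. These additional operators fix $v_0$.

We have $P_{k,j}v_{j\pm1}=(\cos\theta_k)v_j$ and $\sin(j\theta_k)\ge j/n_k$. Hence

$$2n_k\le L_k\le3n_k,\qquad E_k\le\frac{r\pi^2}{4n_k},\qquad\sum_l\langle u,z_l\rangle\ge rn_k.$$

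The hypotheses of Lemma 3.3 hold with $c=r/3$. ∎

Theorems 3.2 and 3.5 establish the table in Section 1. Together with Lemma 2.3, they give the following result for the split problem.

**Theorem 3.6.** *Let $U_i$ and $T_j$ be nonexpansive, let $1\le p,r\le\infty$, and suppose that the solution set $\Omega$ of (1.1) is nonempty. Let $f$ be a contraction and $0<\gamma\le1/\|A\|^2$. Assume (1.4) and condition (ii) of Theorem 3.2.*

(a) *Apply (1.3) to the $m=p+r$ operators $U_i$ and $V_j=I-\gamma A^*(I-T_j)A$. Strong convergence to $x^*=P_\Omega f(x^*)$ holds for all such data and all $G$-admissible controls if and only if $(\mathrm C_m)$ holds.*

(b) *In (1.2), let both controls be $G$-admissible. Let $\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then $x_n\to x^*$ if $\alpha_nG_n^2\to0$. If $p,r<\infty$, it is enough that $\sup_n\alpha_nG_n^2<\infty$. For convergence with all such data, the first condition is necessary when $p=\infty$, and the second when $3\le p<\infty$.*

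*Proof.* (a) Sufficiency follows from Lemma 2.3 and Theorem 3.2. For necessity take $H_2=H_1$, $A=I$ and $\gamma=1$. Then $V_j=T_j$, so the examples of Theorem 3.5 are split problems.

(b) Translate so that $x^*=0$, and write $U=U_{i_n}$. Put

$$\theta_n=\frac{\gamma_n}{1-\alpha_n},\qquad g'_n=\theta_n(x_n-y_n),\qquad g''_n=\theta_n(y_n-Uy_n),\qquad g_n=g'_n+g''_n.$$

Then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)(x_n-g_n)$. The loss $d_n=\|x_n\|^2-\|x_n-g_n\|^2$ equals

$$\theta_n(\|x_n\|^2-\|y_n\|^2)+\theta_n(\|y_n\|^2-\|Uy_n\|^2)+\theta_n(1-\theta_n)\|x_n-Uy_n\|^2.$$

All three terms are nonnegative, and $\theta_n$ eventually stays away from $0$ and $1$.

As in Step 1 of Theorem 3.2, the first term gives (3.3) for $V_{j_n}$ and $g'_n$. Together with the third term, it bounds $\|y_n-Uy_n\|^2$ and $\|x_n-Ux_n\|^2$ by constant multiples of $d_n$. For $c\in\operatorname{Fix}(U)$, (2.3) gives

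$$2\langle y_n-Uy_n,c\rangle\le2\langle y_n-Uy_n,y_n\rangle=\|y_n\|^2-\|Uy_n\|^2+\|y_n-Uy_n\|^2.$$

So (3.3) also holds for $U$ and $g''_n$.

Estimates (3.4) and (3.5) are unchanged. Steps 2, 3 and 5 of Theorem 3.2 now apply, with $g'_n$ assigned to $V_{j_n}$ and $g''_n$ to $U_{i_n}$.

For necessity take $T_j=I$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$, and use Theorem 3.5. ∎

The construction of Lemma 3.4 also has a consequence for iterations without a viscosity term.

**Corollary 3.7.** *There are three firmly nonexpansive operators on a separable Hilbert space with a common fixed point, and an orbit $x_{n+1}=S_{i_n}x_n$ using each of them infinitely often, which does not converge weakly.*

*Proof.* All polygons in Lemma 3.4 begin at $u_0$ with color $1$ and end there with color $3$. Instead of closing polygon $k$, identify its last vertex with the first vertex of polygon $k+1$. The adjacency rules are preserved, so Steps 4–6 apply unchanged.

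The division points now form one infinite sequence $\{z_n\}$. For sufficiently large $t_k$, the estimate in Step 7 gives $\sum_n\|S_{i_n}z_n-z_{n+1}\|\le1/4$. By nonexpansiveness, the orbit starting at $x_1=z_1$ satisfies $\|x_n-z_n\|\le1/4$. But $\langle u,z_n\rangle$ takes each of the values $0$ and $1$ infinitely often. ∎

*Remark 3.8.* Necessity in our theorems concerns guarantees over all operators and all $G$-admissible controls. A particular problem or control may converge with longer gaps. The operators in Lemma 3.4 are not metric projections, and we do not determine the threshold for finitely many projections, or for weights violating (1.4).
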